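# The worst-case order of semismoothness of projections onto homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Pi$ be the nearest-point projection onto a homogeneous cone of rank $r$. When $r=2$, the cone is linearly isomorphic to a second-order cone and $\Pi$ is known to be strongly semismooth. We determine the worst case in every higher rank. Whatever the dimension, $\Pi$ is $\rho$-order semismooth with $\rho=1/4$ if $r=3$ and $\rho=1/(2r-3)$ if $r\ge4$. For each $r\ge3$ there is a cone of rank $r$ for which no larger order is valid. We also show that $\Pi$ is strongly semismooth at strictly complementary points, and that its first-order expansion has an error of order $5/4$ in every rank. It follows that the nonsmooth Newton method for complementarity problems over these cones, with $C^{1,1}$ data, converges locally with Q-order at least $1+\rho$ to any BD-regular solution. The exponent in this one-step estimate is best possible.

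## 1. Introduction

Let $\mathcal K$ be a closed pointed convex cone with nonempty interior in a Euclidean space, and let $\mathcal K^*$ be its dual cone. The cone is *homogeneous* if its linear automorphisms act transitively on its interior. Such a cone has a *rank* $r$ [19], which is also the least parameter of a self-concordant barrier for it [8]. Up to linear isomorphism, the cones of rank two are the second-order cones. Further examples are the symmetric cones, and the cones of sparse positive semidefinite matrices with a homogeneous chordal pattern [17]. We study the projection
$$\Pi(z):=\arg\min\{\|z-x\| : x\in\mathcal K\}.$$

The motivation comes from the complementarity problem of finding $x$, $y$ and an auxiliary vector $\zeta$ with
$$x\in\mathcal K,\qquad y\in\mathcal K^*,\qquad \langle x,y\rangle=0,\qquad F(x,y,\zeta)=0. \tag{1}$$
This problem includes the optimality conditions of conic programs. It is equivalent to the equation
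$$\mathcal H(x,y,\zeta):=\big(x-\Pi(x-y),\;F(x,y,\zeta)\big)=0. \tag{2}$$
The local rate of Newton's method for (2) is governed by the order of semismoothness of $\Pi$ [12, 13].

Chen, Sun and Sun [4] proved that this order is one for second-order cones. Chen, Chen and Tseng [2] derived that result from a general theory of $\rho$-order semismoothness, using the arrow matrix to pass from vectors to symmetric matrices. Sun and Sun obtained order one for the semidefinite cone [15] and then for all symmetric cones [16], and asked what can be said for homogeneous cones. Solvability of complementarity problems over homogeneous cones was studied in [10].

Since $\Pi$ is semialgebraic, it is semismooth at each point with some positive order [1]; see [6] for a related smoothing method. This argument does not identify the order. Chen, Ma and Sun [3] showed that the order can be arbitrarily small for slices of the semidefinite cone. They asked whether it is always one for homogeneous cones, and they asked for lower bounds on it.

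In this paper we find the exact worst-case order for homogeneous cones of each rank. Let $\rho_r$ be the largest $\rho\in(0,1]$ such that the projection onto every homogeneous cone of rank $r$ is $\rho$-order semismooth. We prove (Props. 3 and 4) that
$$\rho_1=\rho_2=1,\qquad \rho_3=\frac14,\qquad \rho_r=\frac1{2r-3}\quad(r\ge4). \tag{3}$$
Thus the worst-case exponent is determined by the rank, with no dependence on the dimension. The constants in our estimates may depend on the cone and on the point. Order is lost only where strict complementarity fails. Moreover, the decay with $r$ comes from the Jacobians: the first-order expansion of $\Pi$ has an error of order $5/4$ in every rank (Prop. 2).

As in [2], we begin by representing the cone by symmetric matrices. We do not have a spectral formula for $\Pi$, so we use Cholesky factors in place of eigenvectors. The main step is Lemma 3. It approximately inverts an arbitrarily ill-conditioned triangular factor while respecting its structure, and loses only one factor of the tolerance per block row. The geometric sequence of regularization parameters used there was suggested by the layered least squares of Vavasis and Ye [18].

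In what follows, matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$, and $\mathcal S^N_+$ is the cone of $N\times N$ symmetric positive semidefinite matrices. We write $\operatorname{vec}U$ for the vector obtained by stacking the columns of $U$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $O(b)$ denotes a term whose norm is $\lesssim b$. Constants never depend on the small parameters $\varepsilon,\theta,\eta,t$.

## 2. Basic properties

For a locally Lipschitz mapping $G$, let $\partial_BG(z)$ be the set of limits of Jacobians $\nabla G(z^j)$ with $z^j\to z$, and let $\partial G(z)$ be its convex hull. For $0<\rho\le1$, the mapping is *$\rho$-order semismooth at $\bar z$* if it is directionally differentiable there and
$$G(z)-G(\bar z)-V(z-\bar z)=O(\|z-\bar z\|^{1+\rho})\qquad\text{for } z \text{ near } \bar z,\ V\in\partial G(z). \tag{4}$$
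It is *$\rho$-order semismooth* if this holds at every point. *Strongly semismooth* means $\rho=1$. By taking limits and convex combinations, it suffices to check (4) at points of differentiability with $V=\nabla G(z)$; see [15] or [2, Lemma 7].

Let $\mathcal K$ be a closed convex semialgebraic cone. By Prop. 1 below, homogeneous cones are of this kind. The projection $\Pi$ is nonexpansive and directionally differentiable [1]. Every $V\in\partial\Pi(z)$ is symmetric with eigenvalues in $[0,1]$ [11]. For all $z,h$ there is a $V\in\partial\Pi(z)$ with $\Pi'(z;h)=Vh$ [13].

By Moreau's decomposition, $z\mapsto(\Pi(z),\Pi(z)-z)$ is a bi-Lipschitz map onto
$$\mathcal G:=\{(x,y)\in\mathcal K\times\mathcal K^*:\langle x,y\rangle=0\},$$
with inverse $(x,y)\mapsto x-y$. A *velocity* at $(x,y)\in\mathcal G$ is the derivative $(\dot x,\dot y)$ at $t=0$ of a curve $(x(t),y(t))\in\mathcal G$ that is defined on both sides of $0$, passes through $(x,y)$ at $t=0$, and is differentiable there. Given a base point $(\bar x,\bar y)\in\mathcal G$, we always write
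$$\varepsilon:=\|x-\bar x\|+\|y-\bar y\|.$$

The next lemma expresses semismoothness in terms of $\mathcal G$, in the spirit of [7].

**Lemma 1.** *The projection $\Pi$ is $\rho$-order semismooth at $\bar z=\bar x-\bar y$ if and only if*
$$|\langle\dot x,\bar y\rangle-\langle\bar x,\dot y\rangle|\lesssim\varepsilon^{1+\rho}\,(\|\dot x\|+\|\dot y\|) \tag{5}$$
*for all $(x,y)\in\mathcal G$ near $(\bar x,\bar y)$ and all velocities at $(x,y)$.*

*Proof.* The functions $\langle x(t),y\rangle$ and $\langle x,y(t)\rangle$ are minimized at $t=0$, so $\langle\dot x,y\rangle=\langle x,\dot y\rangle=0$. Put $z=x-y$ and $\dot z=\dot x-\dot y$. For any symmetric $V$ with $V\dot z=\dot x$,
$$\langle\dot z,\,x-\bar x-V(z-\bar z)\rangle=\langle\dot x,y-\bar y\rangle-\langle x-\bar x,\dot y\rangle=\langle\bar x,\dot y\rangle-\langle\dot x,\bar y\rangle .$$
Since $\dot x=\Pi'(z;\dot z)$, there is such a $V$ in $\partial\Pi(z)$. Hence (4) implies (5).

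Conversely, suppose that $V=\nabla\Pi(z)$ exists. Then $(V\dot z,V\dot z-\dot z)$ is a velocity for every $\dot z$, so (5) implies (4). ∎

An invertible linear map $g$ carries $\mathcal G$ to the corresponding set for $g\mathcal K$ by $(x,y)\mapsto(gx,(g^*)^{-1}y)$. This preserves (5). Hence the order of semismoothness is invariant under linear isomorphisms, as was shown differently in [3, Lemma 2.2].

## 3. Results for matrix realizations

Let $E_1,\dots,E_r$ be nonzero orthogonal projectors on $\mathbb R^N$ with sum $I$. For $\alpha,\beta\subseteq\{1,\dots,r\}$, put $E_\alpha=\sum_{k\in\alpha}E_k$ and $x_{\alpha\beta}=E_\alpha xE_\beta$. We call a subspace $\mathcal T\subseteq\mathbb R^{N\times N}$ containing $E_1,\dots,E_r$ a *triangular algebra with $r$ blocks* if, for all $S,T\in\mathcal T$:

- (T1) $E_jTE_k=0$ for $j<k$, and $E_kTE_k\in\mathbb RE_k$;
- (T2) $ST\in\mathcal T$;
- (T3) $TT^T\in\mathcal V:=\{R+R^T:R\in\mathcal T\}$.

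The following realization theorem is due to Ishi [9], who states (T2) and (T3) block by block. See also [5, 17].

**Proposition 1.** *A cone is homogeneous of rank $r$ if and only if it is linearly isomorphic to $\mathcal V\cap\mathcal S^N_+$ for a triangular algebra with $r$ blocks.*

From now on $\mathcal K=\mathcal V\cap\mathcal S^N_+$, the dual cone is taken in $\mathcal V$, and $\pi$ is the orthogonal projection onto $\mathcal V$. Clearly $\pi(\mathcal S^N_+)\subseteq\mathcal K^*$.

Polarization of (T3) gives $ST^T+TS^T\in\mathcal V$ for $S,T\in\mathcal T$. It follows that $S\mathcal VS^T\subseteq\mathcal V$. It also follows that, for block rows $R,R'\in E_l\mathcal T$ and $T\in E_k\mathcal T$ with $k<l$,
$$RT\in E_l\mathcal T,\qquad RT^T\in E_l\mathcal T,\qquad R'R^T+R(R')^T\in\mathbb RE_l. \tag{6}$$

The next lemma collects standard facts in the form we need.

**Lemma 2.** *The following results hold.*

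(a) *Every $x\in\mathcal K$ equals $TE_\alpha T^T$ for some $\alpha$ and some invertible $T\in\mathcal T$. In particular, $\mathcal K=\{LL^T:L\in\mathcal T\}$.*

(b) *There is a linear isomorphism $\Phi$ that carries $\mathcal K^*$ onto the cone of another triangular algebra with $r$ blocks. It maps each block of $\mathcal V$ onto the block with the same labels, the labels being ordered in reverse, and the $\Phi(E_k)$ are the new projectors. Every $y\in\mathcal K^*$ equals $\pi(M^TM)$ for some $M\in\mathcal T$.*

(c) *An automorphism of $\mathcal K$ carries any given pair in $\mathcal G$ to a pair $(E_\alpha,E_\gamma)$ with $\alpha\cap\gamma=\emptyset$.*

*Proof.* (a) Let $E_1xE_1=cE_1$. If $c=0$, the first block row and column of $x$ vanish. If $c>0$, congruence by $I-(I-E_1)xE_1/c\in\mathcal T$ clears their off-diagonal parts. Continue with the other blocks, and then scale the diagonal. Note that if a block row of $x$ vanishes, then its index is not in $\alpha$, and $T$ agrees with $I$ in that block row and column.

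(b) For $S\in\mathcal T$, let $\ell_S$ be left multiplication by $S$ on the Euclidean space $\mathcal T$. Define a self-adjoint operator $\Phi(y)$ on $\mathcal T$ by $\langle T,\Phi(y)T\rangle=\langle y,TT^T\rangle$. By (a), $\Phi$ is injective on $\mathcal V$, and $y\in\mathcal K^*$ if and only if $\Phi(y)$ is positive semidefinite. Moreover,
$$\Phi(S+S^T)=\ell_S+\ell_S^*,\qquad \Phi(\pi(S^TS))=\ell_S^*\ell_S .$$
Hence $\{\ell_S^*:S\in\mathcal T\}$ is a triangular algebra with projectors $\ell_{E_r},\dots,\ell_{E_1}$, and $\Phi$ respects the blocks. Applying (a) to this algebra gives the last assertion.

(c) By (a), we may assume that the pair is $(E_\alpha,\bar y)$. Since $\langle\bar y,E_\alpha\rangle=0$, the block rows of $\Phi(\bar y)$ indexed by $\alpha$ vanish. Apply (a) to $\Phi(\bar y)$. This gives a set $\gamma$ disjoint from $\alpha$ and an invertible $S\in\mathcal T$ such that $SE_\alpha S^T=E_\alpha$ and $\langle\bar y,x\rangle=\langle E_\gamma,SxS^T\rangle$ for all $x\in\mathcal V$. The required automorphism is $x\mapsto SxS^T$. ∎

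In (c), let $\beta$ be the complement of $\alpha\cup\gamma$. We call $d=|\beta|$ the *defect* of this normal form. A pair $(\bar x,\bar y)$ is *strictly complementary* if $\bar y$ lies in the relative interior of $\mathcal K^*\cap\bar x^\perp$. In that case $d=0$. Indeed, for $k\in\beta$ the matrix $E_k$ lies in $\mathcal K^*\cap E_\alpha^\perp$, while $E_\gamma-tE_k\notin\mathcal K^*$ for $t>0$.

## 4. Relating a triangular matrix to an approximate inverse

We wish to invert the large part of a matrix $L\in\mathcal T$ in such a way that the remainder stays in $\mathcal T$. A truncated singular value decomposition would not respect $\mathcal T$. The following lemma is the substitute. Its constants depend only on $N$.

**Lemma 3.** *Let $L=E_\beta L\in\mathcal T$, where $|\beta|=d\ge1$. Let $\delta>0$ and $0<\theta\le1$. Then there are matrices $\Gamma$ and $A=E_\beta A$ such that $D:=L-L\Gamma L+AL$ belongs to $\mathcal T$ and*
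$$\|\Gamma\|\lesssim\frac1\delta,\qquad\|\Gamma L\|\lesssim1,\qquad\|A\|\lesssim\theta,\qquad\|DL^T+LD^T\|\lesssim\delta^2\theta^{2-2d}+\theta\|L\|^2 .$$

*Proof.* Let $k_1<\dots<k_d$ be the elements of $\beta$. Put
$$R_i=E_{k_i}L,\qquad I_i=E_{k_1}+\dots+E_{k_i},\qquad L_i=I_iL,\qquad\delta_i=\delta\theta^{1-i},$$
with $L_0=0$. If $\|R_i\|\le\delta_i$ for all $i$, take $\Gamma=A=0$. Otherwise, let $j$ be the first index with $\|R_j\|>\delta_j$.

Let $\mathcal A_i$ be the matrix algebra generated by $I$ and by all $T$ and $T^T$ with $T\in E_k\mathcal T$, $k\le k_i$. It contains all functions of its symmetric elements. By (6),
$$(E_l\mathcal T)\,\mathcal A_i\subseteq E_l\mathcal T\qquad\text{for } l>k_i. \tag{7}$$

For $i=j,\dots,d$ we construct matrices $\Gamma_i=\Gamma_iI_i$ and $A_i=I_iA_iI_i$, and a skew-symmetric $\Omega_i\in\mathcal A_i$, such that
$$H_i:=I-\Gamma_iL_i\in\mathcal A_i,\qquad D_i:=L_iH_i+A_iL_i\in\mathcal T, \tag{8}$$
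$$\|\Gamma_i\|\lesssim1/\delta,\qquad\|A_i\|\lesssim\theta,\qquad\|H_i\|+\|\Omega_i\|\lesssim1,\qquad\|L_i(H_i-\Omega_i)\|\lesssim\delta_{i-1}. \tag{9}$$
The case $i=d$ proves the lemma. Indeed, $L\Omega_dL^T$ is skew-symmetric and $\delta_{d-1}=\theta\delta_d$, so
$$\|DL^T+LD^T\|\lesssim\theta\delta_d\|L\|+\theta\|L\|^2\lesssim\delta_d^2+\theta\|L\|^2 .$$

*The case $i=j$.* By (6), $R_jR_j^T=s^2E_{k_j}$ for some $s\gtrsim\delta_j$. Take $\Gamma_j=R_j^T/s^2$, $A_j=L_{j-1}\Gamma_j$ and $\Omega_j=0$. Then $H_j$ is an orthogonal projector, $R_jH_j=0$ and $D_j=L_{j-1}$. Since $\|L_{j-1}\|\lesssim\delta_{j-1}$, both (8) and (9) hold.

*The step from $i$ to $i+1$.* Write
$$R=R_{i+1},\quad E=E_{k_{i+1}},\quad L_-=L_i,\quad L_+=L_-+R,\quad \sigma=\delta_{i-1},\quad \sigma_+=\delta_i=\sigma/\theta .$$
Note that $\sigma_+\ge\delta$. Put
$$B=H_i-\Omega_i,\qquad Q=(I+\sigma^{-2}L_-^TL_-)^{-1}\in\mathcal A_i .$$
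By (6) and (7), $RQR^T+\sigma^2E=s^2E$ for some $s\ge\sigma$. We have
$$\|Q^{1/2}\|\lesssim1,\qquad\|L_-Q^{1/2}\|\lesssim\sigma,\qquad\|RQ^{1/2}\|\lesssim s,\qquad\|Q^{-1/2}B\|\lesssim1,$$
where the last bound comes from (9). Define
$$J=QR^T/s^2,\qquad W=E-L_+J=(\sigma^2E-L_-QR^T)/s^2 .$$
Then
$$\|J\|\lesssim1/s,\qquad\|W\|\lesssim\sigma/s,\qquad\|RB\|\lesssim s. \tag{10}$$

Let $Y$ minimize $\|RB-YL_+\|^2+\sigma_+^2\|Y\|^2$ over $E\mathcal T$, and put $Z=RB-YL_+$. By minimality, $Y=YI_{i+1}$. By (7), $Z\in E\mathcal T$. Comparison with $Y=0$ gives
$$\|Z\|\lesssim s,\qquad\|Y\|\lesssim s/\sigma_+. \tag{11}$$
By (6), $ZR^T=cE+\Sigma$, where $c\in\mathbb R$ and $\Sigma=E\Sigma E$ is skew-symmetric. The optimality condition for $Y$ is
$$\langle ZL_+^T,S\rangle=\sigma_+^2\langle Y,S\rangle\qquad\text{for all } S\in E\mathcal T.$$
Taking $S=ZL_-^T$ and $S=E$ gives the first bound below, and the second follows from the first:
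$$\|ZL_-^T\|+|c|\lesssim\sigma_+s,\qquad\|\Sigma\|\le\|ZQ^{-1/2}\|\,\|Q^{1/2}R^T\|\lesssim s^2/\theta. \tag{12}$$

Now set $\Gamma_{i+1}=\Gamma_i+JY$ and $A_{i+1}=A_i-WY$. Then
$$H_{i+1}=H_i-J(RB-Z),\qquad D_{i+1}=D_i+RH_i-YL_+ .$$
Thus (8) holds, by (7). The bounds on $\Gamma_{i+1}$, $A_{i+1}$ and $H_{i+1}$ follow from (10) and (11).

It remains to choose $\Omega_{i+1}$. The matrix
$$\tilde\Omega=\Omega_i+JZ-Z^TJ^T-J\Sigma J^T$$
is skew-symmetric and lies in $\mathcal A_{i+1}$. Using $L_+J=E-W$ and $RZ^T=cE-\Sigma$, and then (9), (10) and (12), we obtain
$$L_+(H_{i+1}-\tilde\Omega)=L_-B+WRB+(L_-Z^T+cE-W\Sigma)J^T=O(\sigma_+). \tag{13}$$

The matrix $\tilde\Omega$ need not be bounded, so we truncate it. Let $P\in\mathcal A_{i+1}$ be the spectral projector of $L_+^TL_+$ for the eigenvalues in $[0,\sigma_+^2]$. By (13), $(I-P)(H_{i+1}-\tilde\Omega)=O(1)$. Hence $(I-P)\tilde\Omega=O(1)$, and by skew-symmetry
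$$\Omega_{i+1}:=\tilde\Omega-P\tilde\Omega P=(I-P)\tilde\Omega+P\tilde\Omega(I-P)=O(1).$$
Finally,
$$L_+(H_{i+1}-\Omega_{i+1})=L_+(I-P)(H_{i+1}-\tilde\Omega)+L_+P(H_{i+1}-\Omega_{i+1})=O(\sigma_+).$$
This completes the induction. ∎

## 5. Differential properties of the projection

We begin with two relations satisfied by all velocities.

**Lemma 4.** *Let $(\dot x,\dot y)$ be a velocity at $(x,y)\in\mathcal G$, where $x=LL^T$ and $L\in\mathcal T$. For all $D,T\in\mathcal T$, the following results hold.*

(a) $\langle\dot y,DL^T\rangle^2\le\|\dot x\|\,\|\dot y\|\,\langle y,DD^T\rangle$.

(b) $\langle y,Tx\rangle=0$ *and* $\langle\dot y,Tx\rangle+\langle y,T\dot x\rangle=0$.

*Proof.* The quadratic $s\mapsto\langle y(t),(L+sD)(L+sD)^T\rangle$ is nonnegative. Therefore
$$\langle y(t),DL^T\rangle^2\le\langle y(t),x\rangle\,\langle y(t),DD^T\rangle .$$
At $t=0$ this gives $\langle y,DL^T\rangle=0$. Also,
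$$\langle y(t),x\rangle\le\langle y(t),x\rangle+\langle y,x(t)\rangle=-\langle y(t)-y,\,x(t)-x\rangle .$$
Dividing by $t^2$ and letting $t\to0$ proves (a). The choice $D=TL$ shows that $\langle y,Tx\rangle=0$ on all of $\mathcal G$. Differentiating this identity completes (b). ∎

In the next two lemmas, $\alpha,\beta,\gamma$ partition $\{1,\dots,r\}$ and the base point is
$$\bar x=E_\alpha,\qquad\bar y=\sum_{k\in\gamma}c_kE_k\quad(c_k>0).$$
We consider $(x,y)\in\mathcal G$ with $\varepsilon>0$ small, and a velocity at $(x,y)$ with $\|\dot x\|+\|\dot y\|\le1$. By Lemma 2(b), the pair $(\Phi y,(\Phi^*)^{-1}x)$ is in the same situation. Hence *each estimate in these two lemmas remains valid when $x$ is exchanged with $y$ and $\alpha$ with $\gamma$.* We call the result its dual form.

Write $x=LL^T$ and $y=\pi(M^TM)$ as in Lemma 2. Put $L_\alpha=E_\alpha L$, and similarly for $\beta$ and $\gamma$. For $D\in\mathcal T$ we have $\langle y,DD^T\rangle=\|MD\|^2$. In particular, $ML=0$. The two nonnegative terms on the left of
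$$\langle x,\bar y\rangle+\langle\bar x,y\rangle=-\langle x-\bar x,\,y-\bar y\rangle$$
are at most $\varepsilon^2$. Therefore
$$\|L_\alpha\|\lesssim1,\qquad\|L_\beta\|+\|ME_\beta\|\lesssim\varepsilon^{1/2},\qquad\|L_\gamma\|+\|ME_\alpha\|\lesssim\varepsilon. \tag{14}$$

**Lemma 5.** *The following results hold.*

(a) $\|x_{\gamma\gamma}\|\lesssim\varepsilon^2$ *and* $\|x_{\beta\gamma}\|\lesssim\varepsilon^{3/2}$.

(b) $\langle y,x_{\beta\beta}\rangle\lesssim\varepsilon^{5/2}$.

(c) $\|E_k\dot yE_a\|\lesssim\varepsilon$ *whenever $a\in\alpha$, $k\in\alpha\cup\beta$ and $k\ge a$. In particular,* $\|\dot y_{\alpha\alpha}\|\lesssim\varepsilon$.

*Proof.* (a) This follows from (14).

(b) Lemma 4(b) with $T=E_\beta$ gives
$$\langle y,x_{\beta\beta}\rangle=-\langle M^TM,x_{\beta\alpha}\rangle-\langle y_{\beta\gamma},x_{\beta\gamma}\rangle .$$
Since $x_{\beta\alpha}$ and $y_{\beta\gamma}$ are $O(\varepsilon)$, both terms are $O(\varepsilon^{5/2})$ by (14) and (a).

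(c) Let $T=E_k\dot yE_a\in\mathcal T$. Then $Tx=T+O(\varepsilon\|T\|)$. Also $\langle y,T\dot x\rangle=O(\varepsilon\|T\|)$, because $\|E_ky\|\le\varepsilon$. Lemma 4(b) now gives $\|T\|^2=\langle\dot y,T\rangle\lesssim\varepsilon\|T\|$. ∎

Part (a) already yields an expansion whose order does not depend on the rank.

**Proposition 2.** *For every homogeneous cone and every $\bar z$,*
$$\Pi(\bar z+h)-\Pi(\bar z)-\Pi'(\bar z;h)=O(\|h\|^{5/4})\qquad\text{as }h\to0 .$$

*Proof.* Let $(x_t,y_t)\in\mathcal G$ correspond to $\bar z+th$, with $(x_0,y_0)=(\bar x,\bar y)$. The tangent cone of $\mathcal G$ at $(\bar x,\bar y)$ consists of the pairs $(\Pi'(\bar z;w),\Pi'(\bar z;w)-w)$, and $\Pi'(\bar z;\cdot)$ is nonexpansive. So the error to be estimated is comparable to the distance from $(x_1-\bar x,y_1-\bar y)$ to this cone. The assertion is thus invariant under linear isomorphisms, and we may assume $(\bar x,\bar y)=(E_\alpha,E_\gamma)$.

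For $0<t\le1$, put $u_t=(x_t-\bar x)/t$ and $v_t=(y_t-\bar y)/t$, so that $u_t-v_t=h$. Let $S=E_\alpha+t^{-1/2}E_\beta+t^{-1}E_\gamma$. The pair
$$x^\circ=Sx_tS,\qquad y^\circ=t^{-2}S^{-1}y_tS^{-1}$$
belongs to $\mathcal G$. Hence $\langle x_1-x^\circ,y_1-y^\circ\rangle\le0$.

Compare this inner product with $\langle u_1-u_t,v_1-v_t\rangle=\|u_1-u_t\|^2$, block by block. The $\beta\beta$ and $\alpha\gamma$ contributions coincide. In every other block of either inner product, one factor is $O(\|h\|)$ and the other is $O(\|h\|^{3/2})$, uniformly in $t$. This follows from Lemma 5(a) and its dual form, applied to $(x_1,y_1)$ and $(x_t,y_t)$. Hence $\|u_1-u_t\|^2\lesssim\|h\|^{5/2}$. Now let $t\to0$. ∎

The next estimate is the one that uses Lemma 3.

**Lemma 6.** *Let $d=|\beta|\ge1$ and $\varepsilon^{1/4}\le\theta\le1$. Suppose that either*

(i) $\theta^{2d+1}\ge\varepsilon$, *or*

(ii) $|\alpha|=1$, $\gamma=\emptyset$ *and* $\theta^{2d-1}\ge\varepsilon$.

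*Then $|\langle\dot y,x_{\beta\alpha}\rangle|\lesssim\theta\varepsilon$.*

*Proof.* Put $U=x_{\beta\alpha}=L_\beta L_\alpha^T$, so that $\|U\|\le\varepsilon$. By Lemma 5(b),
$$\|ML_\beta\|\lesssim\varepsilon^{5/4}\le\theta\varepsilon. \tag{15}$$
Apply Lemma 3 to $L_\beta$. In case (i) take $\delta=\varepsilon/\theta$. In case (ii) take $\delta=C_0\varepsilon$, where the constant $C_0\ge1$ is fixed below. In both cases $\delta^2\theta^{2-2d}\lesssim\theta\varepsilon$.

By (14) and (15), the matrix $D=L_\beta(I-\Gamma L_\beta)+AL_\beta\in\mathcal T$ satisfies
$$\|MD\|\lesssim\theta\varepsilon,\qquad\|DL_\beta^T+L_\beta D^T\|\lesssim\theta\varepsilon,\qquad\|DL_\gamma^T\|\lesssim\varepsilon^{3/2}\le\theta\varepsilon .$$
Moreover, $DL_\alpha^T=U-L_\beta\Gamma U+O(\theta\varepsilon)$. Lemma 4(a) gives $\langle\dot y,DL^T\rangle=O(\theta\varepsilon)$. Since $\dot y$ is symmetric, we conclude that
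$$\langle\dot y,U\rangle=\langle\dot y,G_0L_\beta^T\rangle+O(\theta\varepsilon),\qquad G_0:=(\Gamma U)^T=E_\alpha G_0 .$$

Let $G=E_\alpha G$ be the orthogonal projection of $G_0$ onto $\mathcal T$. Then $\|G\|\le\|G_0\|\lesssim\varepsilon/\delta\le1$, and
$$\langle\dot y,(G_0-G)L_\beta^T\rangle=\sum_{a\in\alpha,\ k\in\beta}\langle E_a\dot yE_kL,\;G_0-G\rangle .$$
The terms with $k<a$ vanish, because then $E_a\dot yE_kL\in\mathcal T$. The terms with $k>a$ are $O(\varepsilon^{3/2})$, by Lemma 5(c) and (14). Hence $\langle\dot y,U\rangle=\langle\dot y,GL_\beta^T\rangle+O(\theta\varepsilon)$. Applying Lemma 4(a) to $G$, we obtain
$$\langle\dot y,U\rangle=-\langle\dot y,GL_\alpha^T\rangle-\langle\dot y,GL_\gamma^T\rangle+O(\|ME_\alpha\|\,\|G\|)+O(\theta\varepsilon). \tag{16}$$

In case (i), $\|G\|\lesssim\theta$. By (14) and Lemma 5(c), every term on the right of (16) is then $O(\theta\varepsilon)$.

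In case (ii), $L_\gamma=0$ and $ML_\alpha=-ML_\beta$. Also, $x_{\alpha\alpha}=L_\alpha L_\alpha^T$ is a scalar multiple of $E_\alpha$ with coefficient near one. So (15) gives $\|ME_\alpha\|\lesssim\|ML_\alpha\|\lesssim\theta\varepsilon$. By (6),
$$GL_\alpha^T+L_\alpha G^T=2\kappa\,x_{\alpha\alpha}$$
for a scalar $\kappa$. Here $|\kappa|\le C/C_0$, with $C$ independent of $C_0$. Fix $C_0$ so that $|\kappa|\le1/2$. Then (16) reads
$$\langle\dot y,U\rangle=-\kappa\langle\dot y,x_{\alpha\alpha}\rangle+O(\theta\varepsilon).$$
On the other hand, Lemma 4(a) applied to $L_\alpha$ gives $\langle\dot y,x_{\alpha\alpha}\rangle+\langle\dot y,U\rangle=O(\theta\varepsilon)$. Together these yield $(1-\kappa)\langle\dot y,U\rangle=O(\theta\varepsilon)$. ∎

We can now prove the lower bounds in (3).

**Proposition 3.** *For the projection $\Pi$ onto a homogeneous cone of rank $r$, the following results hold.*

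(a) *If $r\le2$, then $\Pi$ is strongly semismooth. If $r\ge3$, then $\Pi$ is $\min\{1/4,\,1/(2r-3)\}$-order semismooth.*

(b) *If $(\bar x,\bar y)\in\mathcal G$ has a normal form of defect $d\ge1$, then $\Pi$ is $\min\{1/4,\,1/(2d+1)\}$-order semismooth at $\bar x-\bar y$.*

(c) *If $(\bar x,\bar y)\in\mathcal G$ is strictly complementary, then $\Pi$ is strongly semismooth at $\bar x-\bar y$.*

*Proof.* A cone of rank at most two is isomorphic to a half-line or a second-order cone. Its projection is strongly semismooth by [4] or [2, Prop. 7], together with the invariance noted after Lemma 1.

For the other assertions we verify (5). We may assume $(\bar x,\bar y)=(E_\alpha,E_\gamma)$ and $\|\dot x\|+\|\dot y\|\le1$. By Lemma 5(c) and its dual form,
$$\langle\dot x,\bar y\rangle-\langle\bar x,\dot y\rangle=\langle\dot x,y_{\gamma\gamma}\rangle-\langle\dot y,x_{\alpha\alpha}\rangle+O(\varepsilon^2).$$
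Write the second identity of Lemma 4(b) for $T=E_\gamma$ and for $T=E_\alpha$, and subtract. The $\alpha\gamma$ terms cancel. Since $x_{\gamma\gamma}$ and $y_{\alpha\alpha}$ are $O(\varepsilon^2)$, we obtain
$$\langle\dot x,\bar y\rangle-\langle\bar x,\dot y\rangle=\langle\dot y,x_{\beta\alpha}\rangle-\langle\dot x,y_{\beta\gamma}\rangle+\langle\dot x,y_{\beta\alpha}\rangle-\langle\dot y,x_{\beta\gamma}\rangle+O(\varepsilon^2). \tag{17}$$
If $\beta=\emptyset$, this is (5) with $\rho=1$. In particular, (c) holds.

Now let $d\ge1$. Let $\rho$ be the order claimed in (a) or (b), and put $\theta=\varepsilon^\rho\ge\varepsilon^{1/4}$. The third and fourth terms on the right of (17) are $O(\varepsilon^{3/2})$, by Lemma 5(a) and its dual form.

The first term vanishes if $\alpha=\emptyset$. Otherwise it is $O(\theta\varepsilon)$ by Lemma 6. For (b), condition (i) of that lemma holds. For (a), we have $\theta^{2r-3}\ge\varepsilon$, so (i) holds if $d\le r-2$ and (ii) holds if $d=r-1$. The second term is treated in the same way, using the dual form of Lemma 6. This proves (5). ∎

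It remains to show that the orders in Prop. 3(a) cannot be improved. Both examples use the bordering construction of Rothaus [14]. If $\mathcal T_0$ is a triangular algebra with $r-1$ blocks, then the matrices
$$\begin{bmatrix}T&0\\ w^T&t\end{bmatrix},\qquad T\in\mathcal T_0,\quad w\text{ and }t\text{ arbitrary},$$
form a triangular algebra with $r$ blocks. In both examples, $\bar x$ is the matrix whose only nonzero entry is a one in the lower right corner.

**Proposition 4.** *The following results hold.*

(a) *There is a homogeneous cone of rank three whose projection is not $\rho$-order semismooth for any $\rho>1/4$.*

(b) *For each $r\ge4$, there is a homogeneous cone of rank $r$ whose projection is not $\rho$-order semismooth for any $\rho>1/(2r-3)$.*

*Proof.* (a) Let $\mathcal T_0$ consist of the matrices $T\oplus T\oplus T_{11}$, where $T$ is a lower triangular $2\times2$ matrix. After bordering, $\mathcal V$ consists of the matrices
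$$x=\begin{bmatrix}X\oplus X\oplus g&\omega\\ \omega^T&a\end{bmatrix},\qquad X=\begin{bmatrix}g&p\\p&b\end{bmatrix},\qquad\omega\in\mathbb R^5 .$$
Let $\bar y\in\mathcal K^*$ represent the functional $x\mapsto g$. Then $(\bar x,\bar y)\in\mathcal G$.

Fix a small $\eta>0$. Put $e=(\cos t,\sin t)$, $f=(-\sin t,\cos t)$ and $w=(1,2)$. Let $V$ be the $2\times2$ matrix with rows $\eta e$ and $\eta^2f$, and let $u=(\operatorname{vec}V,\sqrt{1-\eta^2})$. Define $x(t)$ by
$$p=\eta^7\langle w,e\rangle,\qquad b=\eta^6\langle w,f\rangle,\qquad g=\eta^8-\eta^4b,\qquad\omega=\eta^{-4}(X\oplus X\oplus g)u,\qquad a=1 .$$
Define $y(t)=\pi(vv^T)$, where $v=(u,-\eta^4)$. Since $VV^T=\operatorname{diag}(\eta^2,\eta^4)$, every $x'\in\mathcal V$ satisfies
$$\langle y(t),x'\rangle=g'+\eta^4b'-2\eta^4\langle u,\omega'\rangle+\eta^8a'. \tag{18}$$
For $t$ near $0$, the matrix $X$ is positive definite and $x(t)v=0$. Hence $(x(t),y(t))\in\mathcal G$.

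We now evaluate at $t=0$. By (18), $\|y-\bar y\|\lesssim\eta^4$, $\|\dot y\|\lesssim\eta^5$ and $\langle\bar x,\dot y\rangle=0$. The vector $\omega$ consists of the number $\eta^{-4}g\sqrt{1-\eta^2}$ and the entries of $\eta^{-4}XV$. The first row of this matrix and its derivative are $O(\eta^5)$, and the second row is the constant $\eta^4w$. Also $\dot p=2\eta^7$, $\dot b=-\eta^6$ and $\dot g=\eta^{10}$. Therefore
$$\varepsilon\lesssim\eta^4,\qquad\|\dot x\|+\|\dot y\|\lesssim\eta^5,\qquad\langle\dot x,\bar y\rangle-\langle\bar x,\dot y\rangle=\eta^{10}.$$
If (5) holds, then $\eta^{10}\lesssim\eta^{9+4\rho}$ as $\eta\to0$. This forces $\rho\le1/4$.

(b) *The cone.* Let $m=r-2\ge2$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $\mathcal W$ be the space of $m\times(m+1)$ matrices whose $i$th row lies in the span of $e_0,\dots,e_i$, for $i=1,\dots,m$. The matrices
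$$\begin{bmatrix}tI_{m+1}&0\\W&T\end{bmatrix},\qquad t\in\mathbb R,\quad W\in\mathcal W,\quad T\in\mathbb R^{m\times m}\text{ lower triangular},$$
form a triangular algebra with $m+1$ blocks. Let $\mathcal V_0$ be the associated space of symmetric matrices. Repeat each matrix of the algebra $m+1$ times along the diagonal, and then border. This gives a cone of rank $r$ in the space of matrices
$$x=\begin{bmatrix}I_{m+1}\otimes X&\operatorname{vec}U\\(\operatorname{vec}U)^T&a\end{bmatrix},\qquad X\in\mathcal V_0,\quad U\in\mathbb R^{(2m+1)\times(m+1)} .$$
We take $\bar y=0$.

*The point $x$.* Fix a small $\theta>0$, and put $\tau=\theta^{2m+1}$. Let
$$\nu=c\,(1,1,\theta,\theta^2,\dots,\theta^{m-1})^T,\qquad J=\kappa\big(I-(1-\theta^m)\nu\nu^T\big),$$
where $c,\kappa>0$ are chosen so that $\|\nu\|=\|J\|=1$. Both $c$ and $\kappa$ stay bounded away from $0$ and $\infty$ as $\theta\to0$. Let $\Xi\in\mathcal W$ have the rows
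$$\xi_i=\theta^{-i}\sum_{j\le i}\nu_je_j=\theta^{-i}\nu+O(1),\qquad i=1,\dots,m .$$
Define
$$B=\begin{bmatrix}I\\ \Xi\end{bmatrix},\qquad X=\tau^2BB^T\in\mathcal V_0,\qquad U=\tau BJ,\qquad a=1 .$$
The resulting matrix $x$ lies in $\mathcal K$, because
$$x=CC^T,\qquad C=\begin{bmatrix}\tau I_{m+1}\otimes B\\(\operatorname{vec}J)^T\end{bmatrix}.$$
Since $\|B\|\lesssim\theta^{-m}$ and $J\xi_i=O(1)$, we have $\|x-\bar x\|\lesssim\tau$.

*A matrix supported on the kernel of $x$.* With the convention $e_{m+1}=0$, let $\Lambda$ have the rows
$$\lambda_i=(\theta^{-1}e_{i+2}-e_{i+1})/c\quad(1\le i<m),\qquad\lambda_m=\theta^m\nu .$$
Let $\Lambda_0$ be $\Lambda$ with its last row replaced by zero. Then $\Lambda_0$ is orthogonal to $\mathcal W$. Let $f$ be the last unit vector of $\mathbb R^m$, and put
$$Z=\begin{bmatrix}J^2-\nu\nu^T-\Xi^T\Lambda_0-\Lambda_0^T\Xi&\Lambda_0^T\\ \Lambda_0&\theta^{2m}ff^T\end{bmatrix}.$$
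The upper left block has trace zero. Hence, for every $X'\in\mathcal V_0$ with last diagonal entry $X'_*$,
$$\langle Z,X'\rangle=\theta^{2m}X'_*. \tag{19}$$
Using $\xi_m=\theta^{-m}\nu$, we find
$$ZB=\begin{bmatrix}J^2-\Xi^T\Lambda\\ \Lambda\end{bmatrix},\qquad B^TZB=J^2 .$$

We claim that $\|ZBJ^{-1}\|\lesssim1/\theta$. For every vector $w$,
$$\|J^{-1}w\|\lesssim\|w\|+\theta^{-m}|\langle\nu,w\rangle| .$$
The inner product $\langle\nu,\lambda_i\rangle$ equals $0$ for $i\le m-2$, equals $-\theta^{m-1}$ for $i=m-1$, and equals $\theta^m$ for $i=m$. So $\|J^{-1}\lambda_i\|\lesssim1/\theta$ for all $i$. Furthermore, the sum
$$\lambda:=\sum_{i=1}^m\theta^{-i}\lambda_i=\nu-\frac{e_2}{c\,\theta}$$
telescopes as shown and is orthogonal to $\nu$. Hence
$$\Xi^T\Lambda J^{-1}=\sum_i\xi_i(J^{-1}\lambda_i)^T=\nu(J^{-1}\lambda)^T+O(1/\theta)=O(1/\theta).$$
This proves the claim.

Put $P=\tau^{-1}ZBJ^{-1}$ and $v=(-\operatorname{vec}P,\,1)$, and let
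$$\hat Z=vv^T+\big[(\tau^{-2}Z-PP^T)\oplus0\big],$$
where the nonzero block of the second term occupies the position of the first copy of $X$. From $B^TZB=J^2$ we get $\tau B^TP=J$ and $(\tau^{-2}Z-PP^T)B=0$. Thus $\hat ZC=0$, and so $\hat Zx=0$. By (19), every $x'\in\mathcal V$ satisfies
$$\langle\hat Z,x'\rangle=a'-2\langle P,U'\rangle+(\theta\tau)^{-1}X'_* .$$
Therefore $\langle\hat Z,\bar x\rangle=1$ and $\|\pi(\hat Z)\|\lesssim(\theta\tau)^{-1}$.

*The velocity.* Let $P_0$ be the orthogonal projector onto the kernel of $x$. For small $|t|$, the pair $(x,\pi(\tau P_0+t\hat Z))$ lies in $\mathcal G$. At $t=0$ it has $\varepsilon\lesssim\tau$ and velocity $(0,\pi(\hat Z))$. If (5) holds, then
$$1\lesssim\tau^{1+\rho}(\theta\tau)^{-1}=\theta^{(2m+1)\rho-1}\qquad\text{as }\theta\to0 .$$
This forces $\rho\le1/(2m+1)=1/(2r-3)$. ∎

Props. 3(a) and 4 together prove (3).

## 6. Applications to complementarity problems

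Consider problem (1) with $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_p$, where each factor is homogeneous of rank at most $r$. Assume that $F$ has a locally Lipschitz Jacobian and that the system (2) is square. With $w=(x,y,\zeta)$, the nonsmooth Newton method of [12] is
$$w^{k+1}=w^k-V_k^{-1}\mathcal H(w^k),\qquad V_k\in\partial_B\mathcal H(w^k). \tag{20}$$
A solution $\bar w$ is *BD-regular* if all elements of $\partial_B\mathcal H(\bar w)$ are nonsingular.

**Proposition 5.** *With $\rho_r$ given by (3), the following results hold.*

(a) *If $\bar w$ is a BD-regular solution and $w^0$ is close enough to $\bar w$, then (20) is well defined, converges to $\bar w$, and satisfies*
$$\|w^{k+1}-\bar w\|\le C\|w^k-\bar w\|^{1+\rho_r}, \tag{21}$$
*with $C$ independent of $k$ and $w^0$. If $(\bar x,\bar y)$ is strictly complementary, then (21) holds with exponent $2$.*

(b) *For each $r\ge3$, there is a strongly monotone linear problem over a homogeneous cone of rank $r$ whose solution is BD-regular and for which (21) fails with any larger exponent.*

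*Proof.* (a) The projection onto $\mathcal K$ acts factor by factor. By Prop. 3, $\mathcal H$ is $\rho_r$-order semismooth, and it is strongly semismooth at a strictly complementary solution. By BD-regularity, the inverses $V_k^{-1}$ exist and are uniformly bounded near $\bar w$ [12]. The assertion now follows from
$$w^{k+1}-\bar w=-V_k^{-1}\big[\mathcal H(w^k)-\mathcal H(\bar w)-V_k(w^k-\bar w)\big].$$

(b) Take the cone and the pair $(\bar x,\bar y)$ from the proof of Prop. 4. Let $F(x,y)=y-2x-q$, where $q=\bar y-2\bar x$. The solution $(\bar x,\bar y)$ is BD-regular, because $I+V$ is nonsingular for every $V\in\partial\Pi(\bar z)$.

The iteration preserves the affine set $F=0$, on which $z=x-y$ is a coordinate. If $V=\nabla\Pi(z)$ exists, then the Newton step $z^+$ from $z$ satisfies
$$z^+-\bar z=-(I+V)^{-1}\big[\Pi(z)-\Pi(\bar z)-V(z-\bar z)\big].$$
The eigenvalues of $I+V$ lie in $[1,2]$. So (21) with exponent $1+\rho$ would make $\Pi$ $\rho$-order semismooth at $\bar z$. By the proof of Prop. 4, this is impossible for $\rho>\rho_r$. ∎

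For $r=2$, part (a) is the known quadratic convergence for second-order cone complementarity problems. Part (b) concerns the estimate (21) taken uniformly over starting points. It does not exclude faster convergence of an individual sequence, or of a method based on a different reformulation of (1).
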